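\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\xr}{\check{x}}
\newcommand{\Yr}{\check{Y}}
\newcommand{\Jac}{\mathrm{D}\varphi}
\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Dissipation from Curvature: Quadratic Generalized Manifold Galerkin Reduction of Lightly Damped Mass-Spring-Damper Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which input-output maps can be produced by generalized manifold Galerkin (GMG) reduction with a nonlinear approximation map. We consider linear mass-spring-damper systems with $m$ ports, in the limit where the damping relative to the stiffness and the lowest natural frequencies tend to zero, while the mass and the static stiffness seen at the ports converge. Errors are measured in the output, on finite time intervals, uniformly over the unit ball of $L^2$ inputs. We show that an invertible proper rational transfer function is a limit of GMG models if and only if it remains passive after this mass and stiffness are removed. Quadratic maps with $m$ lifted coordinates attain every such limit. If the remaining load has degree at least $m$ and no pole at zero or infinity, their order is optimal among all admissible maps up to $m$ states. For a lightly damped chain of $n$ masses on the interval $[0,n]$, with $n$ large, a quadratic map of order $O(\log^2(1/\varepsilon))$ with one lifted coordinate achieves error $\varepsilon$, whereas linear maps need order proportional to $n$ to achieve error $1/5$. The quadratic maps are explicit and use non-orthogonal bases.
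\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) systems describe how a physical model stores, dissipates and exchanges energy. Structure-preserving model order reduction replaces such a full-order model (FOM) by a reduced-order model (ROM) of the same type. Glas and Mu \cite{GM} showed that the generalized manifold Galerkin (GMG) reduction \cite{BGHU} does so for every approximation map whose tangent spaces contain the port directions and satisfy a non-degeneracy condition. In their experiments on mass-spring-damper systems, quadratic maps give smaller output errors than linear maps. We ask how large this gain can be, and whether more general nonlinear maps can gain more.

We first recall what is known about quadratic maps. They are usually fitted to snapshots \cite{BF,GWW}, and symplectic versions were developed in \cite{Sharma}. A quadratic manifold of dimension $r$ with $r_n$ lifted coordinates lies in a linear space of dimension $r+r_n$. Its state error is therefore bounded below by a Kolmogorov width \cite{BGH}, and a bound of this type is the benchmark used in \cite{GM}. For outputs, Padhi and Gugercin \cite{PG} construct quadratic ROMs of linear systems that match the steady-state response to a prescribed signal generator. The subsequent work \cite{GHMM} on GMG reduction of pH systems uses linear maps. We are not aware of a result that separates quadratic from linear GMG reduction over a full ball of inputs.

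The difficulty in a large, lightly damped structure is that it appears dissipative at its ports, because waves carry energy away \cite{Rubin}. A small linear ROM has no place to put this energy. The closest earlier work on this issue is by Sandberg, Delvenne and Doyle \cite{SDD}. They approximate dissipative systems by lossless linear systems whose order grows with the time horizon, and by nonlinear lossless systems with one additional state that holds a large initial energy. Their nonlinear models are designed freely. A GMG model, in contrast, inherits its Hamiltonian, interconnection and dissipation from the FOM, and our models start with zero energy.

In this work, we show that the curvature of the trial manifold can supply the missing dissipation. All results concern linear mass-spring-damper systems and the finite-horizon output error \eqref{eq:dist}. The main contributions are as follows.
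\begin{enumerate}
\item[(i)] We characterize the invertible proper rational limits of GMG models of large, lightly damped systems, and show that quadratic maps attain all of them (Theorem~\ref{thm:char}). The only restriction is passivity after removal of the port mass and the port stiffness.
\item[(ii)] We construct these maps explicitly (Theorem~\ref{thm:quad}). For a strictly passive load of degree $k\ge m$ they have order $3m+k$ and lifting dimension $m$, and they satisfy the conditions of \cite{GM} at every reduced state. Admissible maps of order below $2m+k$ cannot attain the same limit (Theorem~\ref{thm:nec}).
\item[(iii)] We deduce that the gain of quadratic over linear maps is unbounded. For a lightly damped chain, the order needed for a given small output error is independent of the length for quadratic maps with $r_n=1$, and at least proportional to the length for linear maps (Theorem~\ref{thm:chain}).
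\end{enumerate}

Section~\ref{sec:prelim} introduces the systems and the reduction. Section~\ref{sec:nec} derives the restrictions that hold for all approximation maps, and Section~\ref{sec:quad} constructs the quadratic maps. The chain is treated in Section~\ref{sec:chain}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

This section fixes the class of systems, the reduction and the error measure. We write $\He A=(A+A^*)/2$. A real rational matrix function $Z$ is \emph{positive real} if it is analytic with $\He Z(s)\succeq0$ for $\re s>0$. We call it \emph{regular} if it is finite with $\He Z(s)\succ0$ on the closed right half-plane including $\infty$. Its McMillan degree is $\deg Z$.

\subsection{Mass-spring-damper systems in port-Hamiltonian form}

Let $M,D,K\in\R^{n\times n}$ be symmetric positive definite, and let $F\in\R^{n\times m}$ have rank $m$. With $x=(q,p)\in\R^N$ and $N=2n$, we consider
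\begin{equation}\label{eq:fom}
\dot x=(J-R)\nabla\Ham(x)+Bu,\qquad y=B^\top\nabla\Ham(x),\qquad x(0)=0,
\end{equation}
where
\[
J-R=\begin{bmatrix}0&I\\-I&-D\end{bmatrix},\qquad
B=\begin{bmatrix}0\\F\end{bmatrix},\qquad
\Ham(x)=\tfrac12q^\top Kq+\tfrac12p^\top M^{-1}p .
\]
The \emph{damping level} $\gamma$ is the least number with $D\preceq\gamma K$. The natural frequencies $\omega_1\le\dots\le\omega_n$ are the square roots of the eigenvalues of $M^{-1}K$. The \emph{port mass} and the \emph{port stiffness} are
\[
M_F=(F^\top M^{-1}F)^{-1},\qquad K_F=(F^\top K^{-1}F)^{-1}.
\]
Fix symmetric positive definite $M_0,K_0\in\R^{m\times m}$. A \emph{lightly damped sequence} is a sequence of systems \eqref{eq:fom} along which
\begin{equation}\label{eq:seq}
n\to\infty,\quad \gamma\to0,\quad M_F\to M_0,\quad K_F\to K_0,\quad
\omega_\ell\to0\ \text{ for each fixed }\ell .
\end{equation}

\subsection{Generalized manifold Galerkin reduction}

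Let $G=(J-R)^{-1}=\left[\begin{smallmatrix}-D&-I\\I&0\end{smallmatrix}\right]$. We call a proper $C^2$ map $\varphi\colon\R^r\to\R^N$ with $\varphi(0)=0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\operatorname{span}(B)\subseteq\operatorname{span}(\Jac(\xr)),\qquad
\det\big(\Jac(\xr)^\top G\,\Jac(\xr)\big)\ne0\qquad\text{for all }\xr\in\R^r .
\end{equation}
These are the conditions under which the GMG model is a pH system \cite[Theorem~3.1]{GM}. The model starts at $\xr(0)=0$ and requires that $\Jac^\top G$ annihilates the residual of $(q,p)=\varphi(\xr)$ in \eqref{eq:fom}. Written out, this is
\begin{equation}\label{eq:var}
\delta q^\top(\dot p+D\dot q+Kq-Fu)+\delta p^\top(M^{-1}p-\dot q)=0
\qquad\text{for all }(\delta q,\delta p)\in\operatorname{span}(\Jac(\xr)),
\end{equation}
with output $y=F^\top M^{-1}p$. The terms in \eqref{eq:var} that contain time derivatives are the bilinear form of $-\Jac^\top G\,\Jac$. Testing with the columns of $B$ and with $(\dot q,\dot p)$ gives
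\begin{equation}\label{eq:balance}
y=F^\top\dot q,\qquad \frac{\mathrm d}{\mathrm dt}\Ham(\varphi(\xr))+\dot q^\top D\dot q=u^\top y .
\end{equation}
The ROM has $C^1$ coefficients, $|y|\le c\sqrt{\Ham}$, and $\varphi$ is proper. Hence it has a unique solution for every $u\in L^2(0,T)$, and this solution depends continuously on $u$. We denote the map $u\mapsto y$ by $\Yr_\varphi$.

A \emph{quadratic map} of order $r$ and lifting dimension $r_n$ has the form
\begin{equation}\label{eq:qm}
\varphi(\xr)=B\xr_1+V_1\xr_2+V_2\Lambda(\xr_2\otimes\xr_2),\qquad \xr_1\in\R^m,\quad\xr_2\in\R^{r-m},
\end{equation}
where $V_2$ has $r_n$ columns and $[B,V_1,V_2]$ has full column rank. Such a map has a linear left inverse and is therefore proper. This is the ansatz of \cite{GM}. The bases there come from a proper orthogonal decomposition and are mutually orthogonal, which we do not require.

We compare two input-output maps by
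\begin{equation}\label{eq:dist}
d_T(Y_1,Y_2)=\sup\big\{\|Y_1u-Y_2u\|_{L^2(0,T)}\;:\;\|u\|_{L^2(0,T)}\le1\big\},
\end{equation}
and say that a sequence of ROMs \emph{converges} to $Y$ if $d_T(\Yr_\varphi,Y)\to0$ for every $T$. A linear system is identified with its transfer function. For transfer functions that are bounded and analytic on $\re s>a\ge0$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
d_T(Y_1,Y_2)\le e^{aT}\sup_{\re s>a}\|Y_1(s)-Y_2(s)\| .
\end{equation}

\section{Restrictions for general approximation maps}\label{sec:nec}

We first show that GMG reduction preserves more than passivity. By \eqref{eq:balance}, the port displacement $\xi=F^\top q$ of the ROM equals $\int_0^ty$. Minimizing $\Ham$ for given values of $F^\top M^{-1}p$ and $F^\top q$, and using \eqref{eq:balance} again, we obtain
\begin{equation}\label{eq:strong}
\tfrac12y(t)^\top M_Fy(t)+\tfrac12\xi(t)^\top K_F\xi(t)\le\Ham(\varphi(\xr(t)))\le\int_0^tu^\top y .
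\end{equation}
The following theorem states what this means for limits of ROMs.

\begin{theorem}\label{thm:nec}
Let $Y$ be a proper real rational $m\times m$ matrix function with $\det Y\not\equiv0$. Assume that GMG models of a lightly damped sequence, with arbitrary admissible maps, converge to $Y$. Then the load
\begin{equation}\label{eq:load}
Z(s)=Y(s)^{-1}-sM_0-\frac1sK_0
\end{equation}
is positive real. Moreover, the orders eventually satisfy $r\ge\deg Y$. If $Z$ is finite at $0$ and $\infty$, then $\deg Y=2m+\deg Z$.
\end{theorem}

\begin{proof}
Let $u\in L^2(0,\infty)$ have compact support, and let $y=Yu$ and $\xi=\int_0^ty$. Passing to the limit in \eqref{eq:strong} gives
\[
\tfrac12y^\top M_0y+\tfrac12\xi^\top K_0\xi\le\int_0^tu^\top y\qquad\text{for almost every }t,
\]
first for $\|u\|\le1$ and then for all $u$ by homogeneity. In particular $y$ and $\xi$ are bounded, so $Y$ has no pole in $\re s>0$. We multiply by $2ae^{-2at}$ with $a>0$, integrate, and apply Plancherel's theorem on the line $s=a+\ii\omega$. This yields
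\[
\int_\R\hat u^*\Big[\He Y-Y^*\Big(aM_0+\frac a{|s|^2}K_0\Big)Y\Big]\hat u\dd\omega\ge0 .
\]
By density, the matrix in brackets is positive semidefinite. Wherever $Y$ is invertible, it equals $Y^*(\He Z)Y$. Thus $\He Z\succeq0$ on the open right half-plane outside a finite set. This also excludes poles there, since the real part of $v^*Zv$ takes both signs near a pole.

For the order, we use the antipodal argument known from nonlinear widths \cite{DHM}. The map that sends an input supported in $(0,1)$ to the restriction of $Yu$ to $(1,2)$ has rank $\deg Y$. It is therefore bounded below by some $c>0$ on a subspace of this dimension. If $r<\deg Y$, the Borsuk--Ulam theorem gives a unit vector $u$ in this subspace such that $u$ and $-u$ lead to the same $\xr(1)$. The two ROM outputs agree on $(1,2)$, whereas those of $Y$ differ by at least $2c$. Hence $d_2(\Yr_\varphi,Y)\ge c$. The last claim holds because the McMillan degree is invariant under inversion and additive for functions without common poles.
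\end{proof}

\section{Quadratic approximation maps and corresponding ROMs}\label{sec:quad}

In this section, we prove the converse of Theorem~\ref{thm:nec} with quadratic maps. We first realize the target with only $m$ dampers. We then imitate each damper by a paraboloid, and finally estimate the error.

\subsection{Realization of the target}

Let $Z$ be regular with $\deg Z=k\ge m$, and let
\begin{equation}\label{eq:Y}
Y(s)=\big(sM_0+K_0/s+Z(s)\big)^{-1}.
\end{equation}
Set $d=m+k$, $\Pi=[I_m,0]\in\R^{m\times d}$ and $P=\operatorname{diag}(K_0,I_k)$. For $z=(\xi,\zeta)\in\R^m\times\R^k$, we consider
\begin{equation}\label{eq:target}
\Pi\dot z=y,\qquad \Pi^\top M_0\dot y+(\Omega+L^\top L)\dot z+Pz=\Pi^\top u+g,
\end{equation}
with zero initial state and a disturbance $g$.

\begin{lemma}\label{lem:real}
For every $\varepsilon>0$ there are $\Omega=-\Omega^\top\in\R^{d\times d}$ and $L\in\R^{m\times d}$ such that
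\begin{enumerate}
\item[(i)] \eqref{eq:target} is an exponentially stable ordinary differential equation for $X=(y,z)$;
\item[(ii)] its transfer function from $u$ to $y$ is within $\varepsilon$ of $Y$, uniformly on $\re s\ge0$;
\item[(iii)] $L$ has rank $m$ and $\Pi(\ker L)=\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a minimal realization $Z(1/s)=D_*+C_*(sI-A_*)^{-1}B_*$. This function is positive real, $A_*$ is Hurwitz, and $D_*+D_*^\top\succ0$. Under these assumptions, the positive real lemma in Riccati form \cite{AV} provides $S\succ0$ with
\[
A_*^\top S+SA_*+(C_*^\top-SB_*)(D_*+D_*^\top)^{-1}(C_*-B_*^\top S)=0 .
\]
We change coordinates so that $S=I$, and define
\[
E=\begin{bmatrix}D_*&C_*\\-B_*&-A_*\end{bmatrix}.
\]
The Riccati equation says that the Schur complement of the first block of $E+E^\top$ vanishes. Hence $E=\Omega+L^\top L$ with $\Omega$ skew-symmetric and $L\in\R^{m\times d}$.

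Since $A_*$ and $M_0$ are invertible, \eqref{eq:target} can be solved successively for $\dot\xi$, $\dot\zeta$ and $\dot y$. For $\re s\ge0$, $s\neq0$ and $g=0$, the transformed equations give $s\xi=y$, $s\zeta=(I/s-A_*)^{-1}B_*y$ and
\[
\big(sM_0+K_0/s+Z(s)\big)y=u .
\]
The Hermitian part of this matrix is positive definite, so no such $s$ is an eigenvalue. The value $s=0$ is excluded by $P\succ0$. This proves (i), and the transfer function is exactly $Y$.

Property (iii) holds if the last $k$ columns of $L$ have rank $m$. Since $k\ge m$, this can be achieved by an arbitrarily small perturbation of $L$, which preserves (i) and (ii).
\end{proof}

\subsection{Construction of the approximation map}\label{sec:constr}

Let $\ell=12m+6k$, and consider a system \eqref{eq:fom} with $n\ge\ell$. The static modes $\Phi=K^{-1}FK_F$ satisfy $F^\top\Phi=I$ and $\Phi^\top K\Phi=K_F$. In the span of the $\ell$ lowest vibration modes, we choose nonzero vectors $\psi_1,\dots,\psi_{3m+2k}$ that are orthogonal to each other and to the columns of $\Phi$ with respect to each of $M$, $D$ and $K$. They can be chosen one at a time, since each is subject to fewer than $\ell$ linear conditions. The $K$-orthogonality to $\Phi$ means $F^\top\psi_j=0$. After normalization,
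\[
\psi_j^\top K\psi_j=1,\qquad \psi_j^\top M\psi_j=\nu_j^{-2},\qquad\psi_j^\top D\psi_j=\gamma_j,
\qquad 0<\nu_j\le\omega_\ell,\quad0<\gamma_j\le\gamma .
\]
We use states of the form
\begin{equation}\label{eq:coords}
q=\Phi\xi+\sum_ja_j\psi_j,\qquad p=FM_Fy+\sum_jb_j\nu_jM\psi_j .
\end{equation}
Such a state has output $y$ and energy $\frac12(y^\top M_Fy+\xi^\top K_F\xi+|a|^2+|b|^2)$, so the coordinates are unique. With $D_F=\Phi^\top D\Phi\preceq\gamma K_F$, equation \eqref{eq:var} becomes
\begin{multline}\label{eq:var2}
\delta y^\top M_F(y-\dot\xi)+\delta\xi^\top\big(M_F\dot y+D_F\dot\xi+K_F\xi-u\big)\\
+\sum_j\Big[\frac{\delta a_j\,\dot b_j-\delta b_j\,\dot a_j}{\nu_j}+\gamma_j\,\delta a_j\,\dot a_j+a_j\,\delta a_j+b_j\,\delta b_j\Big]=0 .
\end{multline}

Fix $\Omega$ and $L$ as in Lemma~\ref{lem:real}, a matrix $L_0\in\R^{d\times k}$ whose columns span $\ker L$, and a parameter $\sigma>0$. The reduced variables are $y\in\R^m$, $\chi\in\R^k$ and $w_1,\dots,w_m\in\R^2$. They determine
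\begin{equation}\label{eq:parab}
\tau_i=\frac{|w_i|^2-1}{2\sigma},\qquad z=L^\dagger\tau+L_0\chi,\qquad\xi=\Pi z .
\end{equation}
Thus the elongation $(Lz)_i=\tau_i$ of the $i$th damper is the height on a paraboloid. We divide the indices $j$ into three groups, of sizes $k$, $d$ and $2m$.
\begin{enumerate}
\item[(S)] \emph{Storage.} For each $i\le k$ we use one index $j$ and set $(a_j,b_j)=(0,z_{m+i})$.
\item[(I)] \emph{Interconnection.} For each $i\le d$ we use one index $j$ and set $(a_j,b_j)=\sqrt{\nu_j}\,\big(z_i,\frac12(\Omega z)_i\big)$.
\item[(D)] \emph{Dissipation.} For each $i\le m$ we use two indices $j,j'$, ordered so that $\gamma_j\le\gamma_{j'}$. With $\kappa=\nu_j\sqrt{\gamma_j}/\sigma$, we set
\[
(a_j,b_j)=\kappa\,(w_{i1}-1,\;w_{i2}),\qquad
(a_{j'},b_{j'})=\kappa\,\Big(\sqrt{\gamma_j/\gamma_{j'}}\;w_{i2},\;0\Big).
\]
\end{enumerate}
Let $w^0=(1,0)$. Together with \eqref{eq:coords}, these formulas define a map $\varphi$ of $\xr_1=M_Fy$ and $\xr_2=(\chi,w_1-w^0,\dots,w_m-w^0)$.

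\begin{lemma}\label{lem:adm}
For every $\sigma>0$, the map $\varphi$ is an admissible quadratic map with $r=3m+k$ and $r_n=m$.
\end{lemma}

\begin{proof}
The state is a linear function of $(\xr_1,\xr_2,\tau)$. This function is injective, since group (I) determines $z$ and group (D) determines the $w_i$. Moreover,
\[
\tau_i=\frac{w_{i1}-1}{\sigma}+\frac{|w_i-w^0|^2}{2\sigma}.
\]
Hence $\varphi$ has the form \eqref{eq:qm} with $r_n=m$, and the first condition in \eqref{eq:adm} holds.

For the second condition, take any reduced state and a tangent vector $(\dot y,\dot\chi,\dot w)$ for which the terms of \eqref{eq:var2} with time derivatives sum to zero for all variations. Choosing the vector itself as variation gives $\dot\xi^\top D_F\dot\xi+\sum_j\gamma_j\dot a_j^2=0$, so $\dot a=0$. Groups (I) and (D) yield $\dot z=0$ and $\dot w=0$, and therefore $\dot\chi=0$ and $\dot b=0$. What remains is $\delta\xi^\top M_F\dot y=0$. By Lemma~\ref{lem:real}(iii), $\delta\xi=\Pi L_0\,\delta\chi$ ranges over $\R^m$, so $\dot y=0$.
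\end{proof}

\subsection{Error of the resulting ROM}

The angle of $w_i$ stores almost no energy. However, a change of the height $\tau_i$ forces this angle to turn very fast, so that the weak damping of the FOM dissipates power of order one. The idea of changing a pulled-back quadratic form by a fast rotation of small radius goes back to Nash \cite{Nash}. Here the rotation is produced by the reduced dynamics, which is why degree two suffices. Its equation \eqref{eq:theta} has the form familiar from resistively shunted Josephson junctions \cite{McCumber}.

\begin{theorem}\label{thm:quad}
Let $Z$ be regular with $\deg Z=k\ge m$, let $Y$ be given by \eqref{eq:Y}, and let $\ell=12m+6k$. For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$, $Z$, $M_0$ and $K_0$, with the following property. If $T\ge1$ and a system \eqref{eq:fom} with $n\ge\ell$ satisfies
\begin{equation}\label{eq:small}
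\gamma+\omega_\ell\sqrt T+\|M_F-M_0\|+\|K_F-K_0\|\le\eta,
\end{equation}
then it has an admissible quadratic map with $r=3m+k$, $r_n=m$ and $d_T(\Yr_\varphi,Y)\le\varepsilon$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:real} with $\varepsilon/2$, assume $\eta\le1$, and use the map of Section~\ref{sec:constr} with $\sigma=\sqrt\eta$. All constants below depend only on $\Omega$, $L$, $M_0$ and $K_0$.

We first compute the ROM in the region $\sigma|Lz|\le1/4$. There we can write $w_i=\varrho_i(\cos\theta_i,\sin\theta_i)$ with $\varrho_i^2=1+2\sigma\tau_i\in[\frac12,\frac32]$, and $(y,z,\theta)$ are local coordinates. The variation of $y$ in \eqref{eq:var2} gives $\Pi\dot z=y$. Group (S) contributes $\delta\zeta^\top\zeta$ to \eqref{eq:var2}. Group (I) contributes
\[
\tfrac12\big(\delta z^\top\Omega\dot z-(\Omega\,\delta z)^\top\dot z\big)=\delta z^\top\Omega\dot z,
\]
and further terms bounded by $c\,\omega_\ell(|z|+|\dot z|)\,|\delta z|$.

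For group (D), we fix $i$ and drop it from the notation. The two indices $j,j'$ contribute
\[
\frac{\kappa^2}{\nu_j}\det[\delta w,\dot w]+\gamma_j\kappa^2\,\delta w^\top\dot w+\kappa^2\,\delta U,
\]
where
\[
U=\tfrac12(\varrho\cos\theta-1)^2+\tfrac12\big(1+\gamma_j/\gamma_{j'}\big)\varrho^2\sin^2\theta .
\]
The partial derivatives $U_\varrho$ and $U_\theta$ are bounded by an absolute constant. From $\varrho\,\dot\varrho=\sigma\dot\tau$ we get
\[
\det[\delta w,\dot w]=\sigma(\delta\tau\,\dot\theta-\delta\theta\,\dot\tau),\qquad
\delta w^\top\dot w=\frac{\sigma^2}{\varrho^2}\,\delta\tau\,\dot\tau+\varrho^2\,\delta\theta\,\dot\theta .
\]
The variation $\delta\theta$ appears nowhere else in \eqref{eq:var2}, so its coefficient vanishes:
\begin{equation}\label{eq:theta}
\gamma_j\varrho^2\dot\theta+U_\theta=\frac{\sigma}{\nu_j}\dot\tau .
\end{equation}
We use \eqref{eq:theta} to eliminate $\dot\theta$ and insert $\kappa^2=\nu_j^2\gamma_j/\sigma^2$. The coefficient of $\delta\tau$ becomes
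\[
f=\frac{1+\gamma_j^2\nu_j^2}{1+2\sigma\tau}\,\dot\tau
-\frac{\nu_j}{\sigma}\frac{U_\theta}{\varrho^2}
+\frac{\gamma_j\nu_j^2}{\sigma}\frac{U_\varrho}{\varrho}.
\]
Consequently, however small $\gamma_j>0$ is,
\[
|f-\dot\tau|\le c\,(\eta+\sigma|\tau|)\,|\dot\tau|+c\,\omega_\ell/\sigma .
\]
Since $\tau=Lz$, the leading terms of all $m$ paraboloids add up to $\delta z^\top L^\top L\dot z$. Collecting the contributions and using \eqref{eq:small}, we find that $X=(y,z)$ solves \eqref{eq:target} with
\begin{equation}\label{eq:g}
|g|\le c_1\Big[(\eta+\sigma|X|)\big(|X|+|\dot X|\big)+\omega_\ell/\sigma\Big].
\end{equation}

It remains to bound $g$. By exponential stability, there is $c_0>0$ such that all solutions of \eqref{eq:target} satisfy
\begin{equation}\label{eq:stab}
\max_{[0,t]}|X|+\|X\|+\|\dot X\|\le c_0(\|u\|+\|g\|)\qquad\text{for all }t>0,
\end{equation}
with norms in $L^2(0,t)$. Let $\|u\|_{L^2(0,T)}\le1$, and let $t\le T$ be maximal such that the ROM satisfies $|X|\le3c_0$ on $[0,t]$. For small $\eta$, the ROM lies in the region $\sigma|Lz|\le1/4$ during this time. Since $\omega_\ell\sqrt T/\sigma\le\sqrt\eta$, the estimates \eqref{eq:g} and \eqref{eq:stab} give
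\[
\|g\|\le c_1\sqrt\eta\,\big[(1+3c_0)\,c_0\,(1+\|g\|)+1\big].
\]
The norm $\|g\|$ is finite because $\dot X\in L^2(0,t)$. For small $\eta$ it follows that $\|g\|\le c_2\sqrt\eta\le1$. Then \eqref{eq:stab} shows $|X|\le2c_0$ on $[0,t]$, and hence $t=T$. Finally, we apply \eqref{eq:stab} to the difference between $X$ and the solution with $g=0$. With Lemma~\ref{lem:real}(ii) and \eqref{eq:planch}, this gives
\[
d_T(\Yr_\varphi,Y)\le c_0c_2\sqrt\eta+\varepsilon/2,
\]
which is at most $\varepsilon$ for small $\eta$.
\end{proof}

We can now describe all invertible rational limits, including those with non-regular loads.

\begin{theorem}\label{thm:char}
Consider any lightly damped sequence \eqref{eq:seq}. Let $Y$ be a proper real rational $m\times m$ matrix function with $\det Y\not\equiv0$, and let $Z$ be its load \eqref{eq:load}. The following are equivalent.
\begin{enumerate}
\item[(a)] There are admissible maps, of any orders, whose ROMs converge to $Y$.
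\item[(b)] $Z$ is positive real.
\item[(c)] For all but finitely many systems of the sequence there are admissible quadratic maps with $r=3m+\max\{m,\deg Z\}$ and $r_n=m$, and their ROMs converge to $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem~\ref{thm:nec}. Assume (b) and let $k=\max\{m,\deg Z\}$. For $0<\lambda<1$, define
\[
s_\lambda=\frac{s+\lambda}{1+\lambda s},\qquad
Z_\lambda(s)=Z(s_\lambda)+\lambda I+\lambda\sum_{j=1}^{k-\deg Z}\frac{e_1e_1^\top}{s+t_j},
\]
where the $t_j\in[1,2]$ are distinct and no $-t_j$ is a pole of $Z(s_\lambda)$. The map $s\mapsto s_\lambda$ sends the closed right half-plane including $\infty$ into the open right half-plane. Hence $Z_\lambda$ is regular of degree $k$. Let $Y_\lambda$ be the corresponding function \eqref{eq:Y}.

We claim that $Y_\lambda\to Y$ uniformly on $\re s\ge1$ as $\lambda\to0$. On this set $\He Y_\lambda^{-1}\succeq M_0$ and $\He Y^{-1}\succeq M_0$. Thus all these functions are bounded there and the convergence is locally uniform. By the maximum principle, it suffices to control $s=1+\ii\omega$ for large $|\omega|$. Since $Z$ is positive real, $Z=sM_1+Z_1$ with $M_1=M_1^\top\succeq0$ and $Z_1$ bounded on $\re s\ge1$. Moreover, $\re s_\lambda\ge1$, and $\im s_\lambda$ has the sign of $\omega$. For unit vectors $v$ this gives
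\[
\big|\im\,v^*Y_\lambda(1+\ii\omega)^{-1}v\big|\ge c|\omega|-c',
\]
with $c,c'>0$ independent of $\lambda$, and the same bound holds for $Y$. The claim follows.

By \eqref{eq:planch}, for each integer $j\ge1$ there is $\lambda$ with $d_j(Y_\lambda,Y)\le1/j$. By \eqref{eq:seq}, Theorem~\ref{thm:quad} applies to $Y_\lambda$ with $T=j$ and $\varepsilon=1/j$ for all but finitely many systems. Since $d_T$ is nondecreasing in $T$, a diagonal choice proves (c).
\end{proof}

\section{A linear mass-spring-damper chain}\label{sec:chain}

In this section, the target is the FOM itself, and we compare quadratic with linear maps. We consider $n$ unit masses between two walls, joined by unit springs. A damper with coefficient $\gamma$ is parallel to each spring, and the force acts on the first mass:
\begin{equation}\label{eq:chain}
M=I_n,\qquad K=\operatorname{tridiag}(-1,2,-1),\qquad D=\gamma K,\qquad F=e_1 .
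\end{equation}
This differs from the benchmark in \cite{GM}, which has one free end and strong dampers to the ground. We denote the transfer function of \eqref{eq:chain} by $Y_{n,\gamma}$. We have
\begin{equation}\label{eq:chaindata}
M_F=1,\qquad K_F=1+\frac1n,\qquad\omega_\ell=2\sin\frac{\ell\pi}{2(n+1)}\le\frac{\ell\pi}n .
\end{equation}

For $\re s>0$, let $\beta(s)$ be the unique root of $1/\beta-\beta=s$ in the unit disc. Taking real parts gives
\begin{equation}\label{eq:beta}
\re\beta>0,\qquad\re s\le1/|\beta|-|\beta| .
\end{equation}
The function $\beta$ extends continuously to the closed right half-plane, with $\beta(0)=1$ and $\beta(\infty)=0$. The undamped semi-infinite chain has the transfer function
\[
Y_\infty(s)=\big(s+1/s+\beta(s)\big)^{-1}=s\beta^2=\beta(1-\beta^2),
\]
so $\re Y_\infty\ge0$ and $|Y_\infty|\le2$. We need three auxiliary facts, which are proved in Appendix~\ref{app}.

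\begin{lemma}\label{lem:limit}
As $n\to\infty$, we have $d_n(Y_{n,\gamma},Y_\infty)\to0$ uniformly in $0<\gamma\le1/n$.
\end{lemma}

\begin{lemma}\label{lem:rat}
For $0<\varepsilon\le1/4$ there is a regular scalar function $Z$ with $|Z-\beta|\le\varepsilon$ on $\re s\ge0$ and $1\le\deg Z\le C\log^2(1/\varepsilon)$, where $C$ is absolute.
\end{lemma}

\begin{lemma}\label{lem:linear}
There is an absolute $c>0$ such that every admissible linear map for a system \eqref{eq:fom} with $m=1$ and $d_T(\Yr_\varphi,Y_\infty)\le0.22$ has order $r\ge c\min\{T,1/\gamma\}$.
\end{lemma}

These lemmas rest on classical ideas. Lemma~\ref{lem:rat} is an instance of root-exponential rational approximation \cite{Newman}, and Lemma~\ref{lem:linear} is a finite-horizon estimate of Bode--Fano type \cite{Fano}. The point of the next theorem is that one quadratic term removes the restriction in Lemma~\ref{lem:linear}.

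\begin{theorem}\label{thm:chain}
There are absolute constants $c,C>0$ with the following property. For every $0<\varepsilon\le1/2$ there is $n_0$ such that, for the chain \eqref{eq:chain} with $n\ge n_0$, $0<\gamma\le1/n$ and $T=n$:
\begin{enumerate}
\item[(i)] there is an admissible quadratic map with $r\le C\log^2(1/\varepsilon)$, $r_n=1$ and $d_T(\Yr_\varphi,Y_{n,\gamma})\le\varepsilon$;
\item[(ii)] every admissible linear map with $d_T(\Yr_\varphi,Y_{n,\gamma})\le1/5$ has $r\ge cN$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:rat} with accuracy $\varepsilon/16$, and let
\[
Y=(s+1/s+Z)^{-1}=\frac{Y_\infty}{1+(Z-\beta)Y_\infty}.
\]
Since $|Y_\infty|\le2$, we have $|Y-Y_\infty|\le\varepsilon/3$ on the right half-plane. By \eqref{eq:chaindata}, the left-hand side of \eqref{eq:small} with $M_0=K_0=1$ is at most $2/n+\ell\pi/\sqrt n$. For large $n$, Theorem~\ref{thm:quad} therefore gives a map with $r=\deg Z+3$, $r_n=1$ and $d_T(\Yr_\varphi,Y)\le\varepsilon/3$. By Lemma~\ref{lem:limit}, we may also assume $d_T(Y_{n,\gamma},Y_\infty)\le\min\{\varepsilon/3,0.02\}$. The triangle inequality gives (i). Lemma~\ref{lem:linear} gives (ii), because $\min\{T,1/\gamma\}=N/2$.
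\end{proof}

\begin{remark}
The manifold in (i) is a hypersurface in a linear space of dimension $r+1$. For large $n$, GMG reduction onto this larger space is either undefined or has output error above $1/5$. Thus the comparison with the enclosing linear space, which limits the state error of quadratic maps \cite{BGH,GM}, has no counterpart for the output error of GMG models.
\end{remark}

\begin{remark}
It matters that \eqref{eq:dist} is an absolute error on a ball of inputs. For any admissible $\varphi$, linearization at the origin shows that $\lambda^{-1}\Yr_\varphi(\lambda u)$ tends, as $\lambda\to0$, to the output of the ROM for the linear map $\Jac(0)$. If the error is instead divided by $\|u\|$ and maximized over all nonzero inputs, the lower bound (ii) therefore holds for every admissible map.
\end{remark}

\section{Conclusions}\label{sec:concl}

We determined the invertible proper rational limits of GMG models of large, lightly damped mass-spring-damper systems, for the output error on finite time intervals. Every admissible map preserves passivity after removal of the port mass and the port stiffness, and quadratic maps reach every such limit. For regular loads of degree at least $m$, more general nonlinear maps can save at most $m$ states. On a chain, a single lifted coordinate lowers the required order from a fixed fraction of $N$ to a number independent of $N$.

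These are existence results. The maps are built from a passive approximation of the transfer function and are not designed to approximate the state. The fast rotation in \eqref{eq:theta} also makes the ROMs hard to integrate directly. It remains open whether the $m$ additional states are necessary for quadratic maps, and whether the same gain is possible with orthogonal bases in \eqref{eq:qm}.

\appendix
\section{Proofs of the lemmas in Section~\ref{sec:chain}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\mu=s/\sqrt{1+\gamma s}$. Solving the three-term recurrence of $K$ gives
\[
Y_{n,\gamma}(s)=\frac{s}{1+\gamma s}\,e_1^\top(\mu^2I+K)^{-1}e_1
=Y_{\infty,\gamma}(s)\,\frac{1-\beta(\mu)^{4n}}{1-\beta(\mu)^{4n+4}},\qquad
Y_{\infty,\gamma}(s)=\frac{Y_\infty(\mu)}{\sqrt{1+\gamma s}} .
\]
For $a,b$ in the right half-plane, we have $\re(\sqrt a\sqrt b)\ge\sqrt{\re a\,\re b}$. We apply this to $a=s$ and $b=s/(1+\gamma s)$. For $\re s\ge1$ and $n\ge3$, it gives $\re\mu\ge(1+\gamma)^{-1/2}\ge5/6$, and hence $|\beta(\mu)|\le2/3$ by \eqref{eq:beta}. Since $|Y_{\infty,\gamma}|\le2$, estimate \eqref{eq:planch} yields
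\[
d_n(Y_{n,\gamma},Y_{\infty,\gamma})\le C\,(16e/81)^n\to0 .
\]
As $\gamma\to0$, we have $Y_{\infty,\gamma}\to Y_\infty$ uniformly on bounded subsets of the right half-plane. Both functions are uniformly small for large $|s|$, because $|\mu|^2\ge|s|^2/(1+|s|)$ and $Y_\infty(\infty)=0$. The convergence is therefore uniform, and \eqref{eq:planch} on $\re s>0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rat}]
The Stieltjes transform of the semicircle law gives
\[
\beta(s)=\frac1{\pi\ii}\int_{-2\ii}^{2\ii}\frac{\sqrt{1+t^2/4}}{s-t}\dd t,\qquad\re s>0 .
\]
We deform the path into the polygon from $-2\ii$ through $-2$ to $2\ii$. At distance $h$ from an endpoint, the integrand is $O(h^{-1/2})$, uniformly for $\re s\ge0$. Removing end pieces of length $c\varepsilon^2$ thus changes $\beta$ by at most $\varepsilon/6$.

We split the remaining path, symmetrically with respect to the real axis, into $O(\log(1/\varepsilon))$ segments, each no longer than its distance from the imaginary axis. On each segment, we expand $1/(s-t)$ in $t$ about the midpoint. The series has ratio at most $1/2$, so keeping $j$ terms causes an error $O(2^{-j})$ per segment. With $j=O(\log(1/\varepsilon))$, we obtain a real rational $\tilde\beta$ of degree $O(\log^2(1/\varepsilon))$, with poles in $\re s<0$ and $|\tilde\beta-\beta|\le\varepsilon/3$. Then $Z=\tilde\beta+2\varepsilon/3$ is regular and within $\varepsilon$ of $\beta$. It is not constant, since $\beta(0)-\beta(\infty)=1$.
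\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Write $\varphi(\xr)=V\xr$, in coordinates with $\Ham(V\xr)=|\xr|^2/2$. By \eqref{eq:var} and \eqref{eq:balance}, the ROM is
\[
E\dot\xr+\xr=bu,\qquad y=b^\top\dot\xr,\qquad E=-V^\top GV,\qquad b=V^\top\begin{bmatrix}F\\0\end{bmatrix},
\]
and $0\preceq\He E\preceq\gamma I$. We allow complex signals and take $v=u+y$ as the new input. Then $A\dot\xr+\xr=bv$ with $A=E+bb^\top$. This matrix is invertible, since $Ax=0$ implies $b^\top x=0$ and thus $Ex=0$. With norms in $L^2(0,T)$, the absorbed energy satisfies
\begin{equation}\label{eq:absorb}
W(v):=\re\int_0^T\bar uy\dd t=\frac{\|v\|^2-\|Sv\|^2}4\le\frac12|\xr(T)|^2+\gamma\|\dot\xr\|^2,
\qquad S=2(I+\Yr_\varphi)^{-1}-I .
\end{equation}
Define $S_\infty$ and $W_\infty$ in the same way from $Y_\infty$. By passivity, $S$, $S_\infty$ and both resolvents are contractions. The resolvent identity gives $\|S-S_\infty\|\le0.44$, and hence $|W(v)-W_\infty(v)|\le0.22$ for $\|v\|=1$.

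For a constant $0<\vartheta\le1/\pi$, consider the orthonormal functions
\[
v_j(t)=\sqrt{2/T}\,e^{\ii\sqrt2\,t}\sin(j\pi t/T),\qquad1\le j\le\vartheta T,
\]
extended by zero outside $(0,T)$. Enlarging the time interval in $\|S_\infty v_j\|$ to $(0,\infty)$ gives
\[
W_\infty(v_j)\ge\frac1{2\pi}\int_\R\alpha(\omega)|\hat v_j(\omega)|^2\dd\omega,\qquad
\alpha(\omega)=\frac{\re Y_\infty(\ii\omega)}{|1+Y_\infty(\ii\omega)|^2}.
\]
The function $\alpha$ is continuous and nonnegative. From $Y_\infty(\ii\sqrt2)=\sqrt2$ we get $\alpha(\sqrt2)>0.24$. Since $\frac1{2\pi}\int(\omega-\sqrt2)^2|\hat v_j|^2\dd\omega\le\pi^2\vartheta^2$, Chebyshev's inequality provides an absolute $\vartheta$ with $W_\infty(v_j)\ge0.23$. Thus $W(v_j)\ge0.01$ for all $j$.

We now sum the right-hand side of \eqref{eq:absorb} over $j$. The map $v\mapsto\xr(T)$ has rank at most $r$, and $\frac12|\xr(T)|^2\le W(v)\le\frac14\|v\|^2$. The first terms therefore sum to at most $r/4$.

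For the second terms, $\He A\succeq bb^\top$ implies $\frac{\mathrm d}{\mathrm dt}|e^{-A^\top t}x|^2\le-2|b^\top e^{-A^\top t}x|^2$. Integrating and summing over an orthonormal basis gives $\int_0^\infty|e^{-At}b|^2\dd t\le r/2$. Hence $h(s)=(sI+A)^{-1}b$ has no pole in $\re s\ge0$, and
\[
\frac1{2\pi}\int_\R\Big|h\Big(\frac1{\ii\omega}\Big)\Big|^2\frac{\mathrm d\omega}{\omega^2}
=\frac1{2\pi}\int_\R|h(\ii\omega)|^2\dd\omega\le\frac r2 .
\]
The transfer function from $v$ to $\dot\xr$ is $h(1/s)$. Every unit vector $v$ in the span of the $v_j$ vanishes at $0$ and $T$ and satisfies $\|\dot v\|\le3$, so $|\hat v(\omega)|^2\le9T/\omega^2$. Maximizing over such $v$ gives $\sum_j|\hat v_j(\omega)|^2\le9T/\omega^2$. By Plancherel's theorem, the second terms sum to at most $9\gamma Tr/2$. Altogether,
\[
0.01\,\lfloor\vartheta T\rfloor\le\frac r4+\frac92\gamma Tr .
\]
This proves the claim for $\vartheta T\ge1$. For smaller $T$ it follows from $r\ge1$.
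\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AV} B.~D.~O. Anderson and S.~Vongpanitlerd. \emph{Network Analysis and Synthesis}. Prentice-Hall, 1973.

\bibitem{BF} J.~Barnett and C.~Farhat. Quadratic approximation manifold for mitigating the Kolmogorov barrier in nonlinear projection-based model order reduction. \emph{J. Comput. Phys.}, 464:111348, 2022.

\bibitem{BGH} P.~Buchfink, S.~Glas, and B.~Haasdonk. Approximation bounds for model reduction on polynomially mapped manifolds. \emph{C. R. Math.}, 362:1881--1891, 2024.

\bibitem{BGHU} P.~Buchfink, S.~Glas, B.~Haasdonk, and B.~Unger. Model reduction on manifolds: A differential geometric framework. \emph{Physica D}, 468:134299, 2024.

\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{Fano} R.~M. Fano. Theoretical limitations on the broadband matching of arbitrary impedances. \emph{J. Franklin Inst.}, 249:57--83, 139--154, 1950.

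\bibitem{GWW} R.~Geelen, S.~Wright, and K.~Willcox. Operator inference for non-intrusive model reduction with quadratic manifolds. \emph{Comput. Methods Appl. Mech. Engrg.}, 403:115717, 2023.

\bibitem{GHMM} S.~Glas, A.~Heinlein, H.~Monsuur, and H.~Mu. Model reduction of port-Hamiltonian systems via neural networks. arXiv:2608.30788, 2026.

\bibitem{GM} S.~Glas and H.~Mu. Structure-preserving generalized manifold Galerkin reduction for port-Hamiltonian systems. arXiv:2603.08656, 2026.

\bibitem{McCumber} D.~E. McCumber. Effect of ac impedance on dc voltage-current characteristics of superconductor weak-link junctions. \emph{J. Appl. Phys.}, 39:3113--3118, 1968.

\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

\bibitem{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem{PG} R.~Padhi and S.~Gugercin. Beyond linear subspaces: Nonlinear moment matching meets quadratic manifolds. arXiv:2608.19486, 2026.

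\bibitem{Rubin} R.~J. Rubin. Momentum autocorrelation functions and energy transport in harmonic crystals containing isotopic defects. \emph{Phys. Rev.}, 131:964--989, 1963.

\bibitem{SDD} H.~Sandberg, J.-C. Delvenne, and J.~C. Doyle. On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements. \emph{IEEE Trans. Automat. Control}, 56:293--308, 2011.

\bibitem{Sharma} H.~Sharma, H.~Mu, P.~Buchfink, R.~Geelen, S.~Glas, and B.~Kramer. Symplectic model reduction of Hamiltonian systems using data-driven quadratic manifolds. arXiv:2305.15490, 2023.

\end{thebibliography}

\end{document}
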